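# Exact Hitting and Cover Times of Stochastic Gradient Langevin Dynamics with Variance Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin dynamics with stepsizes of order $t^{-\nu}$ is used in global optimization because it can come close to any point. We determine how long this takes, with the exact limit law, for every objective in the usual regularity class and every dimension $d\ge3$. The time to come within $\varepsilon$ of a given point has order $\varepsilon^{-d}$ for $\nu\le2/d$ and $\varepsilon^{-(d-2)/(1-\nu)}$ for $2/d<\nu<1$. It is $\exp(\Theta(\varepsilon^{2-d}))$ for $\nu=1$. For $\nu>1$ it is finite only with probability $\Theta(\varepsilon^{d-2/\nu})$. We also find the hitting law for targets of arbitrary shape, and the cover time of a level set with its leading constant. Variance reduction changes none of these answers.

## I. Introduction

This paper studies stochastic gradient Langevin dynamics with variance reduction (SGLD-VR) for the empirical risk minimization problem
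$$\text{minimize } f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d .$$
Huang and Becker [1] run this scheme with stepsize $\eta_0t^{-\nu}$ and noise level $\rho_0t^{-\nu/2}$, where $\nu\ge1$. Their ergodicity theorem asserts that the iterates come within $\varepsilon$ of any given near-optimal point in $\widetilde O(\varepsilon^{-d-2})$ iterations. We ask how far this bound can be improved, allowing any $\nu>0$.

It can be improved to $\varepsilon^{-d}$ exactly when $\nu\le2/d$, and no further. The bound itself holds exactly when $\nu\le4/(d+2)$, so it fails throughout the range $\nu\ge1$. The reason is that once the steps are shorter than the target, visits occur in long clusters. The rate of new clusters depends on the capacity of the target, and no longer on its volume.

### A. Prior art

*a) Langevin dynamics (LD) and sampling.* With decreasing, non-summable stepsizes, weighted averages of the iterates converge to the Gibbs distribution [2], [3]. These results concern fixed test functions and do not determine hitting times of shrinking targets.

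*b) LD and optimization.* Zhang, Liang and Charikar [4] bound hitting times from above at constant stepsize. Chen, Du and Tong [5] prove ergodicity for $\nu<1$, with a time bound $\exp(O(1/\varepsilon))$. The closest result to ours is due to Galatolo and Chrétien [6]. For time-homogeneous noisy gradient descent, they prove that the hitting time of a small ball, multiplied by its stationary mass, is asymptotically exponential. We show that with decreasing stepsizes this principle holds precisely for $\nu<2/d$.

*c) Variance reduction (VR) and LD.* The gradient estimator is that of Johnson and Zhang [7]. Xu et al. [8] analyze it within LD at constant stepsize, and [1] at decreasing stepsize.

*d) Small targets and covering.* The two extreme regimes have classical counterparts: covering by independent points [9], and Brownian hitting and covering in terms of capacity [10], [11]. Our proofs use the last-exit decomposition [12], Matthews' random ordering [13], and the separation of near and distant dependence familiar from Poisson approximation [14]. Lemma 8 extends Girsanov bounds for densities, of the kind in [15], to hitting probabilities.

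*e) Contributions.*

- We prove one limit law for the hitting times of all compact sets of small capacity in a bounded region, for $0<\nu\le1$.
- We find the order of the probability of ever hitting a ball when $\nu>1$.
- We find the cover time of every level set, with its constant.
- We construct an objective for which $\nu$ decides which global minimizer is found first.

| Work | Stepsize | Target | Time |
|---|---|---|---|
| [5] | $\nu<1$ | ball | at most $\exp(O(1/\varepsilon))$ |
| [1] | $\nu\ge1$ | ball | $\widetilde O(\varepsilon^{-d-2})$ claimed |
| [6] | constant | ball | exact law, scale $\varepsilon^{-d}$ |
| This work | $0<\nu\le1$ | any set of small capacity | exact law |
| This work | $0<\nu\le1$ | all points of a level set | exact leading term |
| This work | $\nu>1$ | ball | finite with probability $\Theta(\varepsilon^{d-2/\nu})$ |

*Table I. Ergodicity results for Langevin-type schemes.*

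*f) Notation.* Throughout, $d\ge3$. We write $\mathbb B(s,r)$ for a closed ball, $\mathbb B_r=\mathbb B(0,r)$, and $|A|$ for volume. Put $\omega_d=|\mathbb B_1|$ and $\kappa_d=d(d-2)\omega_d/2$. The density of $\mathcal N(0,uI_d)$ is $\varphi_u$, and $W$ is standard Brownian motion. The Newtonian capacity $\operatorname{cap}$ is normalized by $\operatorname{cap}(\mathbb B_r)=\kappa_dr^{d-2}$. The symbol $\asymp$ means equality up to constant factors, and $\asymp_P$ means that a ratio and its inverse are both tight.

## II. Algorithm and main results

**Algorithm 1 (SGLD-VR).** The inputs are $x_1$, constants $\eta_0,\rho_0,\nu>0$, a batch size $B_b$ and an epoch length $B_e$. Set $\eta_t=\eta_0t^{-\nu}$ and $\rho_t=\rho_0t^{-\nu/2}$. For $t=1,2,\dots$:

1. If $B_e$ divides $t-1$, set $\tilde x=x_t$ and compute $\nabla f(\tilde x)$.
2. Independently draw a uniform minibatch $\mathcal B_t$ of size $B_b$ and $\xi_t\sim\mathcal N(0,I_d)$.
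3. Set $\widetilde\nabla_t=\nabla f(\tilde x)+B_b^{-1}\sum_{i\in\mathcal B_t}(\nabla f_i(x_t)-\nabla f_i(\tilde x))$.
4. Set $x_{t+1}=x_t-\eta_t\widetilde\nabla_t+\rho_t\xi_t$.

All results hold under the following two assumptions.

**Assumption 1 (Lipschitz gradients).** Each $\nabla f_i$ is Lipschitz.

**Assumption 2 (Regularization).** We have $f\ge0$, and there are positive $\mu_1,\mu_2,\psi_1,\psi_2$ such that, for all $x$,
$$\|\nabla f(x)\|^2\ge\mu_1f(x)-\psi_1,\qquad \|x\|^2\le\mu_2f(x)+\psi_2 .$$

These are the assumptions of [1], with smoothness imposed on the components, as the variance bound used there requires. The objective and all inputs stay fixed as the target shrinks. Put
$$v_t=\rho_t^2,\qquad \beta=2\eta_0/\rho_0^2,\qquad \pi=e^{-\beta f}/Z,\qquad Z=\textstyle\int e^{-\beta f}.$$

### A. Ergodicity

For a compact set $A$, let $\tau_A=\min\{t\ge2:x_t\in A\}$. Define the escape probability and the capacity for the Gaussian random walk of step variance $v$ by
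$$e^A_v(y)=\mathbf 1_A(y)\,\mathbb P(y+W_{kv}\notin A\text{ for all }k\ge1),\qquad \operatorname{Cap}_v(A)=\int e_v^A .$$
For a set $I$ of times, put
$$\Lambda_A(I)=\sum_{t\in I}\int\pi(y)\,e^A_{v_t}(y)\,dy,\qquad \Lambda_A(T)=\Lambda_A([1,T]).$$

**Theorem 1 (Hitting law).** *Let $0<\nu\le1$ and $R>0$. Uniformly over compact $A\subset\mathbb B_R$,*
$$\sup_T\big|\mathbb P(\tau_A>T)-e^{-\Lambda_A(T)}\big|\to0\qquad\text{as }\operatorname{cap}(A)\to0 .$$

For balls, write $\tau_{s,\varepsilon}=\tau_{\mathbb B(s,\varepsilon)}$ and $\mathcal C(v)=\operatorname{Cap}_v(\mathbb B_1)$. Let $\mathsf E$ be a standard exponential variable.

**Corollary 2 (Ergodicity time).** *Fix $s\in\mathbb R^d$ and let $\varepsilon\to0$.*

1. *If $\nu<2/d$, then $\ \omega_d\,\pi(s)\,\varepsilon^d\,\tau_{s,\varepsilon}\Rightarrow\mathsf E$.*
2. *If $\nu=2/d$, then $\ \mathbb P(\varepsilon^d\tau_{s,\varepsilon}>y)\to\exp\big(-\pi(s)\int_0^y\mathcal C(\rho_0^2w^{-2/d})\,dw\big)$.*
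3. *If $2/d<\nu<1$, then $\ \frac{\kappa_d\rho_0^2}{1-\nu}\,\pi(s)\,\varepsilon^{d-2}\,\tau_{s,\varepsilon}^{1-\nu}\Rightarrow\mathsf E$.*
4. *If $\nu=1$, then $\ \kappa_d\rho_0^2\,\pi(s)\,\varepsilon^{d-2}\log\tau_{s,\varepsilon}\Rightarrow\mathsf E$.*

The first law is exactly that of independent samples from $\pi$.

**Theorem 3 (Summable stepsizes).** *If $\nu>1$, then for every $s$, $\ \mathbb P(\tau_{s,\varepsilon}<\infty)\asymp\varepsilon^{d-2/\nu}$ as $\varepsilon\to0$.*

*Remark 1.* Take $s\ne x_1$ with $f(s)=0$. Corollary 2 and Theorem 3 then contradict [1, Theorem 2], read as a bound on iterations. Its proof counts blocks of iterations with a fixed stepsize sum. These blocks grow exponentially when $\nu=1$ and run out when $\nu>1$.

*Remark 2.* The proofs use only unbiasedness and linear growth of the estimator; see (1). Every result therefore holds unchanged for plain minibatch gradients and for exact gradients.

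### B. Covering a level set

Fix $\bar f>\min f$ and let $K=\{f\le\bar f\}$. The cover time is $\mathcal T_\varepsilon=\sup_{s\in K}\tau_{s,\varepsilon}$. Put
$$\lambda_\varepsilon(T)=\sum_{t\le T}\operatorname{Cap}_{v_t}(\mathbb B_\varepsilon),\qquad L_\varepsilon=d\,Ze^{\beta\bar f}\log(1/\varepsilon).$$

**Theorem 4 (Cover time).** *If $0<\nu\le1$, then $\lambda_\varepsilon(\mathcal T_\varepsilon)/L_\varepsilon\to1$ in probability. Explicitly, in probability,*
$$\mathcal T_\varepsilon\sim\frac{L_\varepsilon}{\omega_d\varepsilon^d}\ \ \Big(\nu<\frac2d\Big),\qquad \mathcal T_\varepsilon^{1-\nu}\sim\frac{(1-\nu)L_\varepsilon}{\kappa_d\rho_0^2\varepsilon^{d-2}}\ \ \Big(\frac2d\le\nu<1\Big),\qquad \log\mathcal T_\varepsilon\sim\frac{L_\varepsilon}{\kappa_d\rho_0^2\varepsilon^{d-2}}\ \ (\nu=1).$$

### C. Reaching stationary points and minimizers

Let $U_A(y)=\int_A\|x-y\|^{2-d}dx$.

**Corollary 5.** *Let $A_\varepsilon\subset\mathbb B_R$ be compact, with $|A_\varepsilon|\asymp\varepsilon^p$ and $U_{A_\varepsilon}\asymp\varepsilon^q$ on $A_\varepsilon$, where $p>q>0$. Then*
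$$\tau_{A_\varepsilon}\asymp_P\varepsilon^{-\max\{p,\ (p-q)/(1-\nu)\}}\quad(\nu<1),\qquad \log\tau_{A_\varepsilon}\asymp_P\varepsilon^{q-p}\quad(\nu=1).$$

*Stationary points.* Suppose $f\in C^2$ has only nondegenerate critical points. Then $\{\|\nabla f\|\le\varepsilon\}$ lies between two finite unions of balls with radii of order $\varepsilon$, so $(p,q)=(d,2)$. The $O(\varepsilon^{-2})$ bound of [1, Theorem 1] therefore fails at fixed parameters whenever $x_1$ is not stationary.

*Manifolds of minimizers.* Suppose the global minimizers form a compact smooth manifold of codimension $k\ge3$, with $f-\min f$ comparable to the squared distance nearby. Then $\{f\le\min f+\varepsilon\}$ is comparable to a tube of radius $r=\sqrt\varepsilon$. On this tube $U\asymp r^2+r^k\int_r^1w^{1-k}dw\asymp r^2$. Hence $(p,q)=(k/2,1)$, and the critical exponent becomes $\nu=2/k$.

*Selection of a minimizer.* Let $d=3$. Take a smooth $f\ge0$ that equals $\|x\|^2$ far from the origin and has exactly two zeros. In translated coordinates, let $f=z_1^4+z_2^4+z_3^4$ near the first and $f=z_1^2+z_2^6+z_3^6$ near the second.

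The two components of $\{f\le\varepsilon\}$ are comparable to boxes $r_1\times r_2\times r_2$ with $r_1\le r_2$, on which $U\asymp r_1r_2$. So $(p,q)=(3/4,1/2)$ and $(5/6,2/3)$, respectively. With probability tending to one, the first component is reached first if $\nu<7/10$, and the second if $7/10<\nu\le1$. This reversal occurs although the first has larger Gibbs mass by a factor of order $\varepsilon^{-1/12}$. By contrast, long-run occupation under logarithmic cooling is governed by volume exponents [16].

## III. Proof sketch

We state the lemmas here. Full proofs are in the supplementary material.

Let $\mathcal F_t$ be generated by the minibatches and noises with index below $t$, and let $\mathbb P_t,\mathbb E_t$ denote conditioning on it. Put $X_t=\max\{\|x_u\|:u\ge1,\ t-B_e<u\le t\}$. Assumption 1 gives
$$\mathbb E_t\widetilde\nabla_t=\nabla f(x_t),\qquad\|\widetilde\nabla_t\|\le C(1+X_t).\tag{1}$$
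Let $\theta_t=\sum_{u<t}v_u$. The *duration* of a set $I$ of times is $\sum_{t\in I}v_t$.

We fix $R$, take compact targets $A\subset\mathbb B_R$, and restart the scheme at a time $a$. **All statements about $\mathbb P_a$ are on the event $X_a\le R$.** Constants may depend on $R$, the objective and the inputs, but not on $a$ or $A$.

### A. Capacity and recurrence

Let $G_v=\sum_{k\ge1}\varphi_{kv}$.

**Lemma 6 (Capacity).**

1. *On $A$, $\ e_v^A+G_v*e_v^A=1$.*
2. *$\operatorname{Cap}_v$ is monotone in $A$, and $\operatorname{Cap}_v(A)\le v\operatorname{cap}(A)$.*
3. *As $v/v'\to1$, we have $G_v=(1+o(1))G_{v'}$ and $\operatorname{Cap}_v=(1+o(1))\operatorname{Cap}_{v'}$, uniformly.*
4. *If $U_A\asymp w$ on $A$, then $\operatorname{Cap}_v(A)\asymp|A|\min\{1,v/w\}$ and $\operatorname{cap}(A)\asymp|A|/w$.*
5. *$\operatorname{Cap}_v(\mathbb B_\varepsilon)=\varepsilon^d\mathcal C(v/\varepsilon^2)$. Moreover, $\mathcal C(v)\to\omega_d$ as $v\to\infty$, and $\mathcal C(v)\sim\kappa_dv$ as $v\to0$.*

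Call a time $t$ *rough* if $\|x_{u+1}-x_u\|>1$ for some $t-B_e\le u<t$. Let $\|g\|_{BL}$ be the sum of the supremum norm and the Lipschitz constant.

**Lemma 7 (Recurrence).**

1. *For every $k$, $\ \sup_{t\ge a}\mathbb E_aX_t^k\le C_k$.*
2. *For $t>a+B_e$ and every Borel set $D$,*
$$\mathbb P_a(t\text{ is rough})\le Ct^{-2},\qquad\mathbb P_a(t\text{ or }t-1\text{ is rough},\ x_t\in D)\le Ct^{-2}|D|.$$
3. *Let $\nu\le1$ and $\gamma>0$. There are $H$ and $a_0$ such that, if $a_0\le a\le\bar a$ and $\theta_b-\theta_{\bar a}\ge H$,*
$$\mathbb E_a\big|\mathbb E_{\bar a}g(x_b)-\textstyle\int g\pi\big|\le\gamma\|g\|_{BL}.$$

### B. Reachability

Hitting a small target in a short time is a rare event, so total variation estimates are too weak. We need to remove the drift with a small *relative* error.

An *$M$-walk* from $(b,x)$ is a process with $z_b=x$ and $z_{t+1}=z_t+v_t\alpha_t+\rho_t\xi_t$. Here $\|\alpha_t\|\le M$, and $\alpha_t$ is a function of $z_b,\dots,z_t$ and of randomness independent of the noises. The *free walk* has $\alpha=0$. Let $Q_{b,x}(A,I)$ be the probability that the free walk is in $A$ at some time $t\in I$ with $t\ge b$.

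**Lemma 8 (Removing the drift).** *Suppose $A\subset\mathbb B(x,D)$ and $\theta_t-\theta_b\le H$ for $t\in I$. Every $M$-walk from $(b,x)$ visits $A$ during $I$ with probability between $e^{-\Xi}Q_{b,x}(A,I)$ and $e^{\Xi}Q_{b,x}(A,I)$, where*
$$\Xi=MD+2M\sqrt{dH}+5M^2H .$$

The idea is to stop the likelihood ratio at the first visit and then condition on the last visit. This turns the relevant part of the path into a Brownian bridge, whatever the shape of $A$.

**Lemma 9 (Localization).** *Let $b>a+B_e$, and let $I\subset[b,\infty)$ be nonempty with $\theta_t-\theta_b\le1$ on $I$. Put*
$$q_1=\sup_{t\ge b,\ \|x\|\ge R+1}Q_{t,x}(A,I),\qquad q_2=\sup_{t\ge b}\int Q_{t,x}(A,I)\,dx .$$
*There are a constant $M$ and a process $\hat x$ with the following properties. Given $\mathcal F_b$, it is an $M$-walk from $(b,x_b)$, and it is free if $\|x_b\|>R+2$. Moreover,*
$$\mathbb P_a(\text{exactly one of }x,\hat x\text{ visits }A\text{ during }I)\le C(q_1+q_2/b).$$

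Now let $h>0$ be small and put $\ell=h^d$. Write $o_h(1)$ for a quantity that vanishes uniformly when first $a\to\infty$ and $\operatorname{cap}(A)\to0$, and then $h\to0$. Let $\mathcal E_I$ be the event that the scheme visits $A$ during $I$.

**Lemma 10 (Reachability).** *Let $\nu\le1$. There is $H=H(h)\ge2$ such that the following holds. Let $I=[t_1,t_2)$ have duration in $[\ell,4\ell]$, and let $\bar a\ge a$ satisfy $\theta_{t_1}-\theta_{\bar a}\ge H$. Then*
$$\mathbb E_a\big|\mathbb P_{\bar a}(\mathcal E_I)-\Lambda_A(I)\big|\le o_h(1)\Lambda_A(I).\tag{2}$$
*If also $\theta_{t_1}-\theta_{b'}\in[\ell,2\ell]$ and $F\in\mathcal F_{b'}$, then*
$$\mathbb P_a(F\cap\mathcal E_I)\le\big(C_h\mathbb P_a(F)+o_h(1)\big)\Lambda_A(I).\tag{3}$$

### C. Hitting and covering

Let $\Phi_A(y)$ be the probability that Brownian motion from $y$ visits $A$ at a positive time. Chaining the windows of Lemma 10 gives a version of Theorem 1 that can be restarted.

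**Proposition 11.** *Let $\nu\le1$. As $a\to\infty$ and $\operatorname{cap}(A)\to0$, uniformly in $T\ge a$,*
$$\mathbb P_a(\text{no visit to }A\text{ during }(a,T])\le e^{-\Lambda_A((a,T])}+o(1).$$
*Equality holds if also $\Phi_A(x_a)\to0$.*

Restarting at deterministic times gives the upper bound in Theorem 4. Restarting at successive hitting times gives the lower bound.

## IV. Conclusion

SGLD-VR hits small balls as fast as independent Gibbs sampling when $\nu<2/d$. It is polynomially slower for $2/d<\nu<1$, exponentially slower at $\nu=1$, and not ergodic for $\nu>1$. These results are limits at fixed parameters in dimension $d\ge3$. They do not cover noise levels tuned to the accuracy, such as $\rho_0=O(\varepsilon)$ in [1, Theorem 3].

## References

[1] Z. Huang, S. Becker. Stochastic gradient Langevin dynamics with variance reduction. arXiv:2102.06759, 2021.

[2] D. Lamberton, G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli*, 2002.

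[3] Y. W. Teh, A. Thiery, S. Vollmer. Consistency and fluctuations for stochastic gradient Langevin dynamics. *JMLR*, 2016.

[4] Y. Zhang, P. Liang, M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017.

[5] X. Chen, S. Du, X. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. *JMLR*, 2020.

[6] S. Galatolo, S. Chrétien. Distribution of hitting times for dissipative random dynamical systems on $\mathbb R^d$, with application to stochastic gradient descent. arXiv:2609.30274, 2026.

[7] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

[8] P. Xu, J. Chen, D. Zou, Q. Gu. Global convergence of Langevin dynamics based algorithms for nonconvex optimization. *NeurIPS*, 2018.

[9] S. Janson. Random coverings in several dimensions. *Acta Math.*, 1986.

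[10] D. Aldous. *Probability Approximations via the Poisson Clumping Heuristic*. Springer, 1989.

[11] A. Dembo, Y. Peres, J. Rosen. Brownian motion on compact manifolds: cover time and late points. *Electron. J. Probab.*, 2003.

[12] P. Mörters, Y. Peres. *Brownian Motion*, Chapter 8. Cambridge, 2010.

[13] P. Matthews. Covering problems for Brownian motion on spheres. *Ann. Probab.*, 1988.

[14] R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 1989.

[15] Z. Qian, W. Zheng. A representation formula for transition probability densities of diffusions and applications. *Stochastic Process. Appl.*, 2004.

[16] Y. Wang, L. Zhu. Non-convex optimization in singular loss landscapes: selection of minimizers and simulated annealing. arXiv:2612.04186, 2026.

[17] A. Kulik, M. Scheutzow. A coupling approach to Doob's theorem. *Rend. Lincei Mat. Appl.*, 2015.

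# Supplementary Material

## A. Proofs of the capacity and recurrence properties

We use the following classical facts [12]. There is a measure $\mathsf m_A$ on $A$, of mass $\operatorname{cap}(A)$, such that
$$\Phi_A(y)=\kappa_d^{-1}\int\|y-x\|^{2-d}\,\mathsf m_A(dx),$$
and $\Phi_A=1$ almost everywhere on $A$. In particular,
$$|A|\le\int_{\mathbb B_R}\Phi_A\le C\operatorname{cap}(A).\tag{4}$$

**Proof of Lemma 6.** We have $G_v(x)=v^{-d/2}G_1(x/\sqrt v)$, and $G_1$ is radial, positive and continuous. For a unit vector $z$, convergence of Riemann sums gives
$$r^{d-2}G_1(rz)=r^{-2}\sum_{k\ge1}\varphi_{k/r^2}(z)\to\int_0^\infty\varphi_u(z)\,du=\kappa_d^{-1}\qquad(r\to\infty).\tag{5}$$

Decomposing by the last visit to $A$,
$$\mathbb P(y+W_{kv}\in A\text{ for some }k\ge0)=e^A_v(y)+G_v*e_v^A(y).$$
This proves part 1. By (5), this probability times $\kappa_d\|y\|^{d-2}$ tends to $\operatorname{Cap}_v(A)/v$ as $\|y\|\to\infty$. The probability is monotone in $A$ and is at most $\Phi_A(y)$ outside $A$. This proves part 2.

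By (5), $\log G_1(rz)$ is uniformly continuous in $\log r$, which gives the first claim in part 3. The second follows by comparing
$$\operatorname{Cap}_v(A)=\int e_v^A\,(e^A_{v'}+G_{v'}*e^A_{v'}),\qquad\operatorname{Cap}_{v'}(A)=\int e_v^A\,(e^A_{v'}+G_v*e^A_{v'}).$$

Integrating part 1 gives $|A|=\int e_v^A\,(1+G_v*\mathbf 1_A)$. By (5), $G_v(x)\asymp v^{-1}(\|x\|+\sqrt v)^{2-d}$. The ball $\mathbb B(y,\sqrt v)$ contributes $O(v)$ to $U_A(y)$, so $1+G_v*\mathbf 1_A\asymp1+U_A/v$. Also $|A|=\int_A\Phi_A=\kappa_d^{-1}\int U_A\,d\mathsf m_A$. This proves part 4.

The identity in part 5 is scaling. On $\mathbb B_1$ we have $1-e_v^{\mathbb B_1}\le\omega_dG_v(0)$, which vanishes as $v\to\infty$. As $v\to0$, a Brownian path that hits $\mathbb B_{1-\gamma}$ is in $\mathbb B_1$ at the next multiple of $v$ with probability tending to one. The limit formula used for part 2 then gives $\liminf\mathcal C(v)/v\ge(1-\gamma)^{d-2}\kappa_d$. Part 2 gives $\mathcal C(v)\le\kappa_dv$. ∎

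**Proof of Lemma 7.** *Part 1.* Let $V=1+f$, so that $V\asymp1+\|x\|^2$. For an integer $k\ge2$, the local Lipschitz bound for $\nabla V^k$ gives
$$V^k(x+\Delta)\le V^k(x)+kV^{k-1}(x)\langle\nabla f(x),\Delta\rangle+C\big(V^{k-1}(x)\|\Delta\|^2+\|\Delta\|^{2k}\big).$$
For $\Delta=x_{t+1}-x_t$, (1) gives $\mathbb E_t\Delta=-\eta_t\nabla f(x_t)$ and
$$\mathbb E_t\|\Delta\|^{2j}\le C\eta_t+C\eta_t^2(1+X_t)^{2j},\qquad j\in\{1,k\}.$$
Put $m_t=\mathbb E_aV^k(x_t)$. Using $\|\nabla f\|^2\ge\mu_1V-C$ and Young's inequality,
$$m_{t+1}\le(1-c\eta_t)m_t+C\eta_t+C\eta_t^2\max_{t-B_e<u\le t}m_u .$$
Beyond a fixed time we have $c\eta_t\le1$ and $C\eta_t\le c/2$. From then on, every upper bound that is at least $2C/c$ is preserved. The finitely many earlier steps cost a constant factor.

*Part 2.* A step longer than 1 at time $u$ requires $\eta_u\|\widetilde\nabla_u\|>1/2$ or $\rho_u\|\xi_u\|>1/2$. By part 1, both events have probability $O(u^{-k})$ for every $k$. This proves the first bound.

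For the second, consider these events for $t-1-B_e\le u\le t-1$. All except $\{\rho_{t-1}\|\xi_{t-1}\|>1/2\}$ are decided before $\xi_{t-1}$ is drawn, and at that point $x_t$ has conditional density at most $Ct^{\nu d/2}$. The exceptional event contributes a density of at most $\sup_{\|z\|\ge1/2}\varphi_{v_{t-1}}(z)=O(t^{-2})$.

*Part 3.* By Jensen's inequality we may move $\bar a$ forward until $\theta_b-\theta_{\bar a}\in[H,H+1]$. Write $\rho_t\xi_t=W_{\theta_{t+1}}-W_{\theta_t}$, and let $Y$ solve
$$dY_\theta=-\tfrac\beta2\nabla f(Y_\theta)\,d\theta+dW_\theta,\qquad Y_{\theta_{\bar a}}=x_{\bar a}.$$
Since $\eta_u=\beta v_u/2$, the difference $x_t-Y_{\theta_t}$ equals
$$-\sum_u\eta_u\big(\widetilde\nabla_u-\nabla f(x_u)\big)+\frac\beta2\sum_u\int_{\theta_u}^{\theta_{u+1}}\!\big(\nabla f(Y_\theta)-\nabla f(Y_{\theta_u})\big)d\theta-\sum_u\eta_u\big(\nabla f(x_u)-\nabla f(Y_{\theta_u})\big),$$
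with sums over $\bar a\le u<t$. The first sum is a martingale of $L^2$ norm at most $C_H\sqrt{v_a}$. The second has $L^1$ norm at most $C_H\sqrt{v_a}$. Gronwall's inequality gives $\mathbb E_a\|x_b-Y_{\theta_b}\|\le C_H\sqrt{v_a}$.

The diffusion has Lipschitz drift and invariant density $\pi$. By Girsanov's theorem, its transition laws are equivalent to Lebesgue measure and continuous in total variation in the starting point. Doob's theorem [17] says that mutually equivalent transition laws with an invariant probability converge to it in total variation from every point. The convergence is monotone, hence locally uniform by Dini's theorem. By part 1 the variables $x_{\bar a}$ are tight. It remains to choose $H$ large, and then $a_0$ large. ∎

## B. Proofs of the reachability properties

**Proof of Lemma 8.** We may take $I$ finite, by monotone convergence, and contained in $(b,\infty)$. Condition on the auxiliary randomness. Let $\tau$ be the first visit to $A$ during $I$, and replace $\alpha_u$ by $\alpha_u\mathbf 1_{\{u<\tau\}}$. The required probability equals $\mathbb E[\mathcal L;\ \tau<\infty]$ under the free walk, where
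$$\log\mathcal L=\sum_u\Big(\langle\alpha_u,z_{u+1}-z_u\rangle-\tfrac12v_u\|\alpha_u\|^2\Big).$$

Condition on the time $t$ and the location $y$ of the last visit during $I$. Since $\tau\le t$, the variable $\mathcal L$ depends only on $z_b,\dots,z_t$. By the Markov property, these form a sampled Brownian bridge from $x$ to $y$. It suffices to show that $e^{-\Xi}\le\mathbb E\mathcal L\le e^{\Xi}$ for this bridge.

Put $r_u=\theta_t-\theta_u$. The bridge satisfies
$$z_{u+1}-z_u=v_u(y-z_u)/r_u+\xi'_u,$$
where $\xi_u'$ is a centered Gaussian, independent of the past, with covariance at most $v_uI_d$. Define
$$S=\sum_u\langle\alpha_u,\xi_u'\rangle,\qquad\Gamma=\sum_{b\le u<t}v_u\|y-z_u\|/r_u .$$
Then $\mathbb ES=0$, $\ \mathbb Ee^{2S}\le e^{2M^2H}$, and
$$S-M\Gamma-M^2H/2\le\log\mathcal L\le S+M\Gamma .$$

We can write $y-z_u=(r_u/r_b)(y-x)+\sqrt{r_u}\,\chi_u$, where $\chi_u$ is a centered isotropic Gaussian with covariance at most $I_d$. Therefore
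$$\Gamma\le D+\sum_u\frac{v_u}{\sqrt{r_u}}\|\chi_u\|,\qquad\sum_u\frac{v_u}{\sqrt{r_u}}\le\int_0^H\frac{dr}{\sqrt r}=2\sqrt H .$$
Hence $\mathbb E\Gamma\le D+2\sqrt{dH}$. By convexity and Gaussian concentration,
$$\mathbb Ee^{2M\Gamma}\le e^{2MD}\,\mathbb Ee^{4M\sqrt H\|\xi_1\|}\le\exp\big(2MD+4M\sqrt{dH}+8M^2H\big).$$
Jensen's inequality gives the lower bound on $\mathbb E\mathcal L$, and Cauchy–Schwarz gives the upper bound. ∎

**Proof of Lemma 9.** Call a non-rough time $t$ *inner* if $\|x_t\|\le R+4$, and *central* if $\|x_t\|\le R+2$. At inner times $X_t\le R+4+B_e$. By (1), the drift $\alpha_t=-\frac\beta2\widetilde\nabla_t$ is then bounded by a constant $M$.

Let $\sigma_1$ be the first central time that is at least $b$. Let $\sigma_k'$ be the first non-inner time after $\sigma_k$, and $\sigma_{k+1}$ the first central time after $\sigma_k'$. Put $\zeta=\sigma_1'$ if $\sigma_1=b$, and $\zeta=b$ otherwise. Let $\hat x$ follow $x$ until $\zeta$ and move freely afterwards. It suffices to bound, for each process, the probability of a visit during $I\cap[\zeta,\infty)$.

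*The process $\hat x$.* If $\zeta$ is finite, then either $\zeta$ is rough or $\|x_\zeta\|>R+2$. By Lemma 7(2), the probability is at most
$$q_1+\sum_{t\ge b}Ct^{-2}q_2\le q_1+Cq_2/b .$$

*The process $x$.* Visits at rough times have total probability at most $C|A|/b\le Cq_2/b$. Every other visit lies in an excursion $[\sigma_k,\sigma_k')$ with $\sigma_k>b$. By Lemma 8 with $D=2R+2$ and $H=1$, such an excursion contains a visit with conditional probability at most $CQ_{\sigma_k,x_{\sigma_k}}(A,I)$.

The time $\sigma_k-1$ is not central, and the step leading to $\sigma_k$ has length at most 1. So either $\sigma_k-1$ is rough, or $\|x_{\sigma_k}\|\ge R+1$. Excursions of the first kind contribute at most $Cq_2/b$ in total, by Lemma 7(2). Each excursion of the second kind contributes at most $Cq_1$.

It remains to bound the expected number of excursions completed by time $\sup I$. Those ending at a rough time have bounded expected number. Every other one has displacement at least 2. Hence its duration is at least $1/M$, or its accumulated noise has norm at least 1. The total duration is at most 1, so the first case occurs at most $M$ times. By optional stopping, the expected squared norms of the accumulated noises sum to at most $d$. This bounds the expected number in the second case. ∎

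**Proof of Lemma 10.** Put
$$\bar e=\frac1{\#I}\sum_{t\in I}e^A_{v_t},\qquad\lambda=\#I\int\bar e,\qquad g=\#I\cdot\varphi_h*\bar e .$$
Since $\pi$ is bounded above and below on $\mathbb B_R$, we have $\lambda\asymp\Lambda_A(I)$.

*Step 1: the free walk.* Let $m=\lceil\ell\,\#I\rceil$ and $I^+=[t_1,t_2+m)$. For large $a$ we have $m\le2\ell\,\#I$. Because $\nu\le1$, we have $\rho_0^2\log(t_2/t_1)\le4\ell$. So the largest and smallest values $v^+,v^-$ of $v_t$ on $I^+$ have ratio $1+o_h(1)$. For $t,t+k\in I^+$,
$$(v^-/v^+)^{d/2}\varphi_{kv^-}\le\varphi_{\theta_{t+k}-\theta_t}\le(v^+/v^-)^{d/2}\varphi_{kv^+}.$$
Since $mv^-\ge\ell^2/2$, Lemma 6(2) gives
$$\sum_{k>m}\varphi_{kv^-}*\bar e\le C(mv^-)^{1-d/2}\operatorname{cap}(A)=o_h(1).$$
By Lemma 6(1) and 6(3), $\bar e+G_{v^\pm}*\bar e=1+o_h(1)$ on $A$. Thus a free walk started at any $(t,y)\in I\times A$ satisfies
$$\mathbb E\sum_{u\in I^+,\,u\ge t}\bar e(z_u)=1+o_h(1).$$
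Applying this at the first visit gives, for every start $(t,x)$,
$$(1-o_h(1))\sum_{u\in I,\,u\ge t}\mathbb E\bar e(z_u)\ \le\ Q_{t,x}(A,I)\ \le\ (1+o_h(1))\sum_{u\in I^+,\,u\ge t}\mathbb E\bar e(z_u).\tag{6}$$
The same holds for compact $A'\subset A$ with its own function $\bar e$, whose integral is no larger.

Let $b$ be the last time with $\theta_{t_1}-\theta_b\ge h$. For $u\in I^+$ we have $\theta_u-\theta_b=h+O(\ell)$, and hence $\|\varphi_{\theta_u-\theta_b}-\varphi_h\|_\infty\le C\ell h^{-d/2-1}=o_h(1)$. For a walk started at time $b$, the last $m$ terms in (6) total at most $C\ell h^{-d/2}\lambda$. Therefore
$$Q_{b,x}(A,I)=(1+o_h(1))g(x)+o_h(1)\lambda.\tag{7}$$
Also $\sup\{\varphi_u(z):u\le2h,\ \|z\|\ge h^{1/4}\}\to0$ as $h\to0$. So for $t\ge b$, (6) gives
$$Q_{t,x}(A',I)\le o_h(1)\lambda\quad\text{if }\operatorname{dist}(x,A')\ge h^{1/4},\qquad\int Q_{t,x}(A,I)\,dx\le C\lambda.\tag{8}$$

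*Step 2: the scheme.* By (8), the error in Lemma 9 is $o_h(1)\lambda$. We claim that
$$\mathbb P_b(\hat x\text{ visits }A\text{ during }I)=(1+o_h(1))g(x_b)+o_h(1)\lambda.\tag{9}$$
If $\|x_b\|>R+2$, this is (7). Otherwise split $A$ into its parts at distance at most $h^{1/4}$ and at least $h^{1/4}$ from $x_b$. For the near part, Lemma 8 applies with $D=h^{1/4}$ and horizon $2h$, so $\Xi=o_h(1)$. For the far part $\Xi$ is bounded, so by (8) both $\hat x$ and the free walk visit it with probability $o_h(1)\lambda$. Now (7) gives (9).

*Step 3: averaging.* We have $\|g\|_{BL}\le C_h\lambda$. By Lemma 7(3), we can choose $H(h)$ so that $\mathbb E_a|\mathbb E_{\bar a}g(x_b)-\int g\pi|\le h\lambda$. Since $\varphi_h*\pi\to\pi$ uniformly on $\mathbb B_R$,
$$\int g\pi=\Lambda_A(I)+o_h(1)\lambda .$$
In particular $\mathbb E_ag(x_b)\le C\lambda$. Together with (9), this proves (2).

For (3), apply Lemma 9 from the time $b'\ge b$. Its error is again $o_h(1)\lambda$. By Lemma 8 and (6), the resulting walk visits $A$ during $I$ with $\mathbb P_{b'}$-probability at most $C\ell^{-d/2}\lambda$. Multiply by $\mathbf 1_F$ and take expectations. ∎

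## C. Proofs of the hitting time results

**Proof of Proposition 11.** Fix $h$, and let $a'$ be the first time with $\theta_{a'}-\theta_a\ge H(h)$. Cut $[a',\infty)$ into consecutive windows $I_1,I_2,\dots$ with durations in $[\ell,2\ell]$. Put $\mathcal E_j=\mathcal E_{I_j}$ and $\Lambda_j=\Lambda_A(I_j)$. By Lemma 6(2), $\Lambda_j\le C\operatorname{cap}(A)$.

Let $\mathcal N_j$ be the event that none of $\mathcal E_1,\dots,\mathcal E_j$ occurs, and put $s_j=\mathbb P_a(\mathcal N_j)$. For $j\le0$, set $\mathcal E_j=\emptyset$ and $\Lambda_j=0$, and let $\mathcal N_j$ be the sure event. Let $J=\lceil H/\ell\rceil+1$.

Apply (2) with $\bar a$ the first time of $I_{j-J+1}$, or with $\bar a=a$ if $j\le J$. This gives
$$\mathbb P_a(\mathcal N_{j-J}\cap\mathcal E_j)=\Lambda_js_{j-J}+o_h(1)\Lambda_j .$$
Next, $\mathcal N_{j-J}\setminus\mathcal N_{j-1}\subset F\cup\mathcal E_{j-1}$, where $F=\bigcup_{j-J<i\le j-2}\mathcal E_i$. By (2), this union has probability at most $C_h\operatorname{cap}(A)$. Hence $s_{j-J}-s_{j-1}=o_h(1)$, and (3) gives $\mathbb P_a(F\cap\mathcal E_j)=o_h(1)\Lambda_j$.

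For the adjacent window, apply (2) to $I_{j-1}$, to $I_j$ and to their union. Since $\Lambda_A$ is additive,
$$\mathbb P_a(\mathcal E_{j-1}\cap\mathcal E_j)=\mathbb P_a(\mathcal E_{j-1})+\mathbb P_a(\mathcal E_j)-\mathbb P_a(\mathcal E_{j-1}\cup\mathcal E_j)=o_h(1)(\Lambda_{j-1}+\Lambda_j).$$
As $s_{j-1}-s_j=\mathbb P_a(\mathcal N_{j-1}\cap\mathcal E_j)$, we obtain $s_j=e^{-\Lambda_j}s_{j-1}+o_h(1)(\Lambda_{j-1}+\Lambda_j)$. Therefore
$$\big|s_j-e^{-\sum_{i\le j}\Lambda_i}\big|\le o_h(1)\sum_{i\le j}\Lambda_i .$$
This proves the approximation on every bounded range of $\sum_i\Lambda_i$. Both terms on the left decrease in $j$, and $\max_j\Lambda_j\to0$. So the approximation extends uniformly to all $j$, and to times inside windows.

Finally, $\Lambda_A((a,a'))\le C_h\operatorname{cap}(A)$, which completes the upper bound. For equality, we must exclude a visit during $(a,a')$. By (1), Lemma 7(1) and Doob's inequality, $\mathbb E_a\max_{a\le t\le a'}\|x_t\|\le C_h$. Switch off the drift when the scheme leaves $\mathbb B_{R'}$, where $R'\ge R$. By Lemma 8, the probability of such a visit is at most
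$$C_h/R'+C_{h,R'}\Phi_A(x_a).$$
Let $\Phi_A(x_a)\to0$, and then $R'\to\infty$. ∎

**Proof of Theorem 1.** Given $\gamma>0$, use Lemma 7(1) from time 1 to enlarge $R$ so that $\sup_a\mathbb P(X_a>R)\le\gamma$. Fix $a$ so large that the error in Proposition 11 is at most $\gamma$ whenever $\operatorname{cap}(A)$ and $\Phi_A(x_a)$ are small enough.

Each of $x_2,\dots,x_a$ has a bounded density. By (4), as $\operatorname{cap}(A)\to0$, the quantities $\mathbb P(\tau_A\le a)$, $\Lambda_A(a)$ and $\mathbb E[\Phi_A(x_a);X_a\le R]$ all vanish. So the supremum in the theorem has limit superior at most $2\gamma$. ∎

**Proof of Corollary 2.** For $A=\mathbb B(s,\varepsilon)$ we have $\Lambda_A(T)=(1+o(1))\pi(s)\lambda_\varepsilon(T)$, where
$$\lambda_\varepsilon(T)=\varepsilon^d\sum_{t\le T}\mathcal C(v_t/\varepsilon^2).$$
If $\nu<2/d$, Lemma 6(5) gives
$$\lambda_\varepsilon(T)\sim\omega_d\varepsilon^dT\qquad\text{uniformly for }T\le\varepsilon^{-d}\log^2(1/\varepsilon).\tag{10}$$
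If $\nu=2/d$, then $\lambda_\varepsilon(y\varepsilon^{-d})$ is a Riemann sum for the stated integral. The integrand is bounded, and continuous by Lemma 6(3).

For $2/d\le\nu\le1$, compare $\lambda_\varepsilon(T)$ with
$$\kappa_d\varepsilon^{d-2}\sum_{t\le T}v_t.\tag{11}$$
For $t>k\varepsilon^{-2/\nu}$, corresponding terms have ratio tending uniformly to one as $k\to\infty$. For fixed $k$, the earlier terms of both sums total $o(1)$ if $\nu>2/d$, and $O(1)$ if $\nu=2/d$. Summing $v_t=\rho_0^2t^{-\nu}$ and applying Theorem 1 completes the proof. ∎

**Proof of Corollary 5.** By Lemma 6(4), $\operatorname{cap}(A_\varepsilon)\to0$ and
$$\Lambda_{A_\varepsilon}(T)\asymp\sum_{t\le T}\min\{\varepsilon^p,\varepsilon^{p-q}t^{-\nu}\}.$$
For $\nu<1$, this sum has order $\min\{\varepsilon^pT,\varepsilon^{p-q}T^{1-\nu}\}$. For $\nu=1$, it equals $\varepsilon^{p-q}\log T+o(1)$. Apply Theorem 1. ∎

**Proof of Theorem 3.** Take $R\ge\max\{\|x_1\|,\|s\|+1\}$, $A=\mathbb B(s,\varepsilon)$ and $N=\lceil\varepsilon^{-2/\nu}\rceil$. We show that the probability has order $N\varepsilon^d$. Fix a large $b$ with $H_b:=\sum_{t\ge b}v_t\le1$, and let $I=[b,\infty)$. Take $\varepsilon$ small depending on $b$.

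*The free walk.* Embed it in a Brownian motion whose density on $\mathbb B(s,2\varepsilon)$ is at most $\delta$ throughout the next $2H_b$ units of time. The steps before $N$ contribute at most $C\delta N\varepsilon^d$ to the hitting probability.

The remaining steps have duration at most $CN\varepsilon^2$. Over this period, extended by $\varepsilon^2$, the expected time spent in $\mathbb B(s,2\varepsilon)$ is at most $C\delta N\varepsilon^{d+2}$. Given a visit to $A$, it is at least $c\varepsilon^2$. So these steps also contribute at most $C\delta N\varepsilon^d$.

Starting from Lebesgue measure, and from a point with $\|x\|\ge R+1$, we get respectively
$$q_2\le CN\varepsilon^d,\qquad q_1\le C\delta_bN\varepsilon^d,\qquad\text{where }\delta_b=\sup_{u\le2H_b,\ \|z\|\ge1}\varphi_u(z).$$
Here $C$ does not depend on $b$, and $\delta_b\to0$ as $b\to\infty$.

*Upper bound.* Apply Lemma 9 with $a=1$, and then Lemma 8. Since $x_2,\dots,x_b$ have bounded densities,
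$$\mathbb P(\tau_A<\infty)\le C_b(\varepsilon^d+q_1+q_2)\le C_bN\varepsilon^d .$$

*Lower bound.* Let $a=b-B_e-1$. The event $\{X_a\le R,\ \|x_a-s\|\le\sqrt{H_b}\}$ does not depend on $\varepsilon$. It has positive probability because the noise has full support. On this event $\mathbb E_a\|x_b-x_a\|\le C\sqrt{v_a}$, while $H_b\asymp bv_b$. So for large $b$, we have $\|x_b-s\|\le2\sqrt{H_b}$ with $\mathbb P_a$-probability at least $1/2$.

From such a point, the free walk has density at least $cH_b^{-d/2}\ge c$ on $A$ at every time in $[N,2N]$. Its expected number of visits in that interval is thus at least $cN\varepsilon^d$. Given the first such visit, the expected number is at most
$$1+C\varepsilon^d\sum_{k\ge1}(kv_{2N})^{-d/2}\le C .$$
Hence $Q_{b,x_b}(A,I)\ge cN\varepsilon^d$. Lemmas 8 and 9 now give
$$\mathbb P_a(\mathcal E_I)\ge\big(c-C\delta_b-C/b\big)N\varepsilon^d,$$
with $c,C$ independent of $b$. Choose $b$ so that the bracket is positive. ∎

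## D. Proof of the cover time result

**Proof of Theorem 4.** Put $\pi_*=\min_K\pi=e^{-\beta\bar f}/Z$ and $l=\log(1/\varepsilon)$, so that $L_\varepsilon=dl/\pi_*$. Fix $\gamma\in(0,1/4)$, and take $R\ge\max_K\|x\|+B_e+1$.

*Upper bound.* Choose an $(\varepsilon/l)$-net of $K$ with $\varepsilon^{-d+o(1)}$ points. It suffices to visit the balls of radius $\varepsilon(1-1/l)$ around these points. By Lemma 6(3) and 6(5), their capacities are $(1+o(1))\operatorname{Cap}_v(\mathbb B_\varepsilon)$, uniformly in $v$.

Let $a_k=\min\{t:\lambda_\varepsilon(t)\ge k\}$. The increments of $\lambda_\varepsilon$ are at most $\omega_d\varepsilon^d$, so $a_1\to\infty$. Call the block $(a_k,a_{k+1}]$ *good* if $X_{a_k}\le R$. By Proposition 11, a given ball is missed during a good block with conditional probability at most $r=e^{-\pi_*}+o(1)$.

Consider the first $m=\lceil(1+3\gamma)L_\varepsilon\rceil$ blocks. By Lemma 7(1) from time 1 and Markov's inequality, at least $(1-\gamma)m$ of them are good, except with probability $C/(\gamma R)$. This $C$ does not depend on $R$. By successive conditioning, the probability that some ball is missed in each of the first $\lceil(1-\gamma)m\rceil$ good blocks is at most
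$$\varepsilon^{-d+o(1)}r^{(1-\gamma)m}\le\varepsilon^{d\gamma+o(1)} .$$
Let $\varepsilon\to0$ and then $R\to\infty$. We obtain $\lambda_\varepsilon(\mathcal T_\varepsilon)\le(1+4\gamma)L_\varepsilon$ with probability tending to one.

*Lower bound.* By continuity, $K$ contains a ball on which $\pi\le(1+\gamma)\pi_*$. Choose $\varepsilon^{-d+o(1)}$ points in it at mutual distances at least $\varepsilon l$, and consider the disjoint $\varepsilon$-balls around them. Discard those visited by time $\lceil l\rceil$, of which there are at most $\lceil l\rceil$. List the rest in an independent, uniformly random order.

Let $S_1$ be the hitting time of the first listed ball. Let $S_{i+1}$ be the hitting time of the first listed ball not visited by time $S_i$, and set $S_{i+1}=\infty$ if there is none. Given the order, these are stopping times.

By the upper bound, all balls are eventually visited with probability tending to one. Given such a trajectory, the number of finite $S_i$ is the number of records in a uniform permutation of $\varepsilon^{-d+o(1)}$ elements. This number has mean $(1+o(1))dl$ and variance $O(l)$. So with probability tending to one, $S_{m+1}<\infty$ for $m=\lfloor(1-\gamma)dl\rfloor$. By Lemma 7(2), with probability tending to one, no time after $\lceil l\rceil$ is rough.

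Put $Y_i=\lambda_\varepsilon(S_{i+1})-\lambda_\varepsilon(S_i)$ if $S_{i+1}$ is finite and $S_i$ is not rough. Otherwise put $Y_i=\infty$. At a finite non-rough $S_i$ we have $X_{S_i}\le R$, and the next ball $A$ satisfies $\Phi_A(x_{S_i})\le(l-1)^{2-d}$. Given the order, Proposition 11 therefore yields
$$\mathbb P(Y_i>y\mid\mathcal F_{S_i})\ge e^{-(1+2\gamma)\pi_*y}-o(1),$$
uniformly in $i$ and $y$. For a large constant $y_0$, it follows that $\mathbb E[Y_i\wedge y_0\mid\mathcal F_{S_i}]\ge(1-2\gamma)/\pi_*$.

By Chebyshev's inequality for bounded martingale differences, with probability tending to one,
$$\lambda_\varepsilon(\mathcal T_\varepsilon)\ge\sum_{i\le m}(Y_i\wedge y_0)\ge(1-3\gamma)m/\pi_*\ge(1-4\gamma)L_\varepsilon .$$
Since $\gamma$ is arbitrary, $\lambda_\varepsilon(\mathcal T_\varepsilon)/L_\varepsilon\to1$ in probability. The explicit formulas follow from (10) and the comparison with (11). ∎
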